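# Regular Smoothing Equations for Mathematical Programs with Complementarity Constraints Cannot Avoid C-Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smoothing Newton method replaces a mathematical program with complementarity constraints (MPCC) by a square system of equations. We determine which stationary points such a system can single out. The system may depend in any continuous way on the objective, a smoothing parameter and auxiliary variables. We assume that the auxiliary variables are locally bounded on the roots, and that the roots accumulate only at critical points as the smoothing vanishes. Under MPCC-LICQ, we prove that the Brouwer degrees at nondegenerate local minimizers determine all other degrees. Consequently, a system that is regular at these minimizers (for example, has a unique root with nonsingular Jacobian) has every nondegenerate C-stationary point among its solutions. If the feasible set is connected and has a biactive point, a system with only M- or B-stationary solutions is regular nowhere. For semialgebraic constraints we obtain a version that needs no constraint qualification. Finally, under MPCC-LICQ we construct a regular, locally Lipschitz system whose solutions are exactly the C-stationary points.

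**Key words:** Mathematical program with complementarity constraints, smoothing Newton method, B-stationary point, C-stationary point, Brouwer degree.

**AMS subject classifications:** 90C30, 90C33, 55M25.

## 1 Introduction

We consider the MPCC

$$\begin{array}{rl}\text{Minimize}& f(x)\\ \text{Subject to}& g(x)\le 0,\quad h(x)=0,\quad \min\{G(x),H(x)\}=0,\end{array}\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$, $h:\mathbb R^n\to\mathbb R^q$ and $G,H:\mathbb R^n\to\mathbb R^m$ are of class $C^\infty$. The feasible set is denoted by $\mathcal F$. The natural target of a local method is a B-stationary point, that is, a feasible point with no tangent descent direction. The weaker notions of M- and C-stationarity allow such directions.

Smoothing, regularization and active-set methods usually solve a sequence of nonlinear programs [5, 20, 16]. Huang and Sun [8] instead treated (1.1) as one treats a complementarity problem. They wrote down one system of smoothing equations and applied a damped Newton method to it. Their theorem on B-stationarity assumes, among other things, that the Hessian of the Lagrangian is eventually positive semidefinite along the iterates. It also assumes asymptotic weak nondegeneracy in the sense of [5]. The iteration enforces neither condition. Later reformulations of M-stationarity use overdetermined systems [6] or discontinuous ones [7].

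Could a better system of smoothing equations make such assumptions unnecessary? Ideally, each nondegenerate local minimizer would give one nonsingular root, and points with descent directions would give no root. We show that such a system does not exist, and we identify the unwanted solutions that must occur. For continuous square systems satisfying the boundedness and consistency Assumptions 3.1 and 3.2, our results are as follows.

1. On a stratified feasible set, the degree at one suitable critical point in each stratum determines all degrees for all objectives (Theorem 3.1). Under MPCC-LICQ this gives an explicit formula (Theorem 4.1).

2. Under MPCC-LICQ, regularity at nondegenerate local minimizers forces every nondegenerate C-stationary point to be a solution. On a connected feasible set with a biactive point, a system with only M-stationary solutions has degree zero everywhere (Theorem 4.2).

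3. For semialgebraic constraints and polynomial objectives, regularity at suitable minimizers forces an isolated critical point to be a solution whenever its local descent set has even Euler characteristic (Theorem 4.3). No constraint qualification is needed.

4. Under MPCC-LICQ, C-stationarity is attained by a regular system. M-stationarity is attained by a locally Lipschitz system, in general not regular. On both, a piecewise Newton method converges locally quadratically under the second-order condition of [7] (Theorem 5.1).

The closest earlier work is of two kinds. Morse theory for MPCCs shows that C-stationary points govern the topology of the level sets of $f$ [9, 18, 22]. For particular smoothings and relaxations, nondegenerate C-stationary points are known to be limits of KKT points of the approximating programs, under suitable conditions [2, 14]. These results concern minimization problems. Our systems need not be the optimality conditions of any problem, and they may depend on $f$ nonlocally. Theorem 3.1 is in the spirit of the uniqueness theorems for the Brouwer degree [1] and for normal and characteristic cycles [4, 10, 11]. We prove it directly and use the theory of those cycles only in Theorem 4.3.

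Section 2 recalls the stationarity concepts. Section 3 defines reformulations and their degree, and Section 4 describes their solutions. Section 5 gives the Newton algorithm, and Section 6 discusses the role of the assumptions.

We write $\overline U$ and $\partial U$ for the closure and boundary of a set $U$. The number of elements of a finite set $R$ is $|R|$, and "countable" includes finite. We use the standard properties of the Brouwer degree [3].

## 2 Preliminaries

Let $\bar x\in\mathcal F$. List those of the functions $-g_i,h_i,G_i,H_i$ that vanish at $\bar x$ as $c_j$, $j\in A$. If $G_i(\bar x)=H_i(\bar x)=0$, the two corresponding indices form a *pair*. The point $\bar x$ is *biactive* if it has a pair. Let $J\subset A$ consist of all paired indices and the indices of the active functions $-g_i$.

MPCC-LICQ holds at $\bar x$ if the gradients $\nabla c_j(\bar x)$, $j\in A$, are linearly independent. In that case, we call $\bar x$ *critical* if

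$$\nabla f(\bar x)=\sum_{j\in A}\lambda_j\nabla c_j(\bar x)$$

for some multipliers $\lambda_j$, which are then unique. A critical point is

- *C-stationary* if $\lambda_j\ge0$ for each unpaired $j\in J$ and $\lambda_j\lambda_{j'}\ge0$ for each pair $\{j,j'\}$;
- *M-stationary* if, in addition, no pair has two negative multipliers.

Under MPCC-LICQ, the B-stationary points are the critical points with $\lambda_j\ge0$ for all $j\in J$ [19].

Let $L:=f-\sum_{j\in A}\lambda_jc_j$. A critical point is *nondegenerate* if $\lambda_j\ne0$ for all $j\in J$ and the quadratic form $\nabla^2L(\bar x)$ is nonsingular on $\{d:\nabla c_j(\bar x)^Td=0,\ j\in A\}$. We denote the number of its negative eigenvalues on this subspace by $\tau$, and call

$$N:=\{j\in J:\lambda_j<0\}$$

the *sign pattern*. A *nondegenerate minimizer* is a nondegenerate critical point with $N=\emptyset$ and $\tau=0$. Every sign pattern occurs at $\bar x$, with $\tau=0$, for a quadratic objective. It suffices to add a large multiple of $\|x-\bar x\|^2$ to a linear function with the required gradient.

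The following definition lets us work without a constraint qualification. Let $W\subset\mathbb R^n$ be open, and put $X:=\mathcal F\cap W$.

**Definition 2.1** *A stratification of $X$ is a partition, locally finite in $W$, into connected $C^\infty$ submanifolds, called strata, such that:*

*(S1) each point of a stratum $S$ has a neighborhood that meets, apart from $S$, only strata of larger dimension;*

*(S2) the set $\Lambda$ of all $(x,v)$, with $x\in X$ and $v$ normal at $x$ to the stratum containing $x$, is closed in $W\times\mathbb R^n$.*

*The critical set of $f$ is $\operatorname{crit}f:=\{x:(x,\nabla f(x))\in\Lambda\}$. A critical point $x\in S$ is a Morse point of type $j$ if the Hessian of $f|_S$ at $x$ is nonsingular and has $j$ negative eigenvalues.*

Every closed semialgebraic set has a semialgebraic Whitney stratification with connected strata, and such a stratification satisfies this definition.

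Under MPCC-LICQ the strata can be described explicitly. Complete the functions $c_j$, $j\in A$, to a coordinate system $\theta$ that maps a neighborhood $V\subset W$ of $\bar x$ onto an open cube centered at $\theta(\bar x)=0$. Take $V$ so small that the inactive functions keep their signs. Call $R\subset J$ *allowed* if it contains no pair. Then $\mathcal F\cap V$ is the disjoint union of the connected manifolds

$$S_R:=\{x\in V: c_j(x)>0\ (j\in R),\ \ c_j(x)=0\ (j\in A\setminus R)\},\qquad R\text{ allowed}.\tag{2.1}$$

Hence, if MPCC-LICQ holds on $X$, the connected components of the sets with fixed active constraints form a stratification. We always use this one under MPCC-LICQ. The two meanings of "critical" then agree.

A nondegenerate critical point $\bar x$ is a Morse point of type $\tau$. It is also isolated in $\operatorname{crit}f$, because critical points in $S_R$ can tend to $\bar x$ only if $\lambda_j=0$ for all $j\in R$.

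## 3 Smoothing Reformulations and Their Degree

We fix the constraints, the set $W$ and a stratification of $X$. The objective varies in a finite-dimensional vector space $\mathcal P$ of $C^\infty$ functions that contains all polynomials of degree at most $8$. Any given objective can be included in $\mathcal P$.

A *reformulation* is a continuous map

$$E:\mathcal P\times(0,1]\times W\times\mathbb R^l\to\mathbb R^{n+l}$$

that satisfies the two assumptions below. We regard $E(f,\mu,x,u)=0$ as a system in $y:=(x,u)$ with smoothing parameter $\mu$.

**Assumption 3.1** *For each compact $K\subset\mathcal P\times(0,1]\times W$, the set of all $u$ with $E(f,\mu,x,u)=0$ for some $(f,\mu,x)\in K$ is bounded.*

**Assumption 3.2** *If $E(f_k,\mu_k,x^k,u^k)=0$, $f_k\to f$, $\mu_k\to0$ and $x^k\to x\in W$, then $x\in\operatorname{crit}f$.*

A point $x$ that arises in this way with $f_k=f$ is called a *solution for $f$*.

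**Remarks on Assumptions 3.1 and 3.2**

1. Assumption 3.1 plays the role of the coercivity assumption in [8]. It allows $u$ to become unbounded as $\mu\to0$.

2. Assumption 3.2 imposes no signs on multipliers, and $W$ may be a small neighborhood of one feasible point.

3. Systems that do not depend on $\mu$ are included. For them, Assumption 3.2 only says that the $x$-part of every root is critical.

Call $(f,U)$ *admissible* if $U$ is open, $\overline U$ is a compact subset of $W$, and $\partial U\cap\operatorname{crit}f=\emptyset$. By (S2), admissibility persists under small changes of $f$.

By Assumption 3.2, for small $\mu$ and all objectives near $f$ there is no root in $\partial U\times\mathbb R^l$. By Assumption 3.1 and homotopy invariance, the Brouwer degree of $E(f,\mu,\cdot)$ on $U\times\{\|u\|<r\}$ is the same for all small $\mu$ and all large $r$, depending on $\mu$. We denote it by $\deg(f,U)$.

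The function $d=\deg$ has two properties.

**(I1)** If $U_1,\dots,U_k$ ($k\ge0$) are disjoint open subsets of $U$ that cover $U\cap\operatorname{crit}f$, then $d(f,U)=\sum_i d(f,U_i)$.

**(I2)** For fixed $U$, $d(f,U)$ is locally constant in $f$.

Property (I1) holds because, for small $\mu$, no root lies over the compact set $\overline U\setminus\bigcup_iU_i$. Property (I2) is homotopy invariance.

We call any function $d$ on admissible pairs a *count* if it takes values in $\mathbb Z$ or $\mathbb Z/2\mathbb Z$ and satisfies (I1) and (I2). At an isolated critical point $x$, we put $d(f,x):=d(f,U)$ for a small ball $U$ around $x$. If $\deg(f,x)\neq0$, then roots exist over every such ball for all small $\mu$. In particular, $x$ is a solution for $f$.

**Definition 3.1** *Let $x$ be an isolated critical point of $f$, let $U$ be a small ball around $x$, and write $E_\mu:=E(f,\mu,\cdot)$. We call $E$ regular at $(f,x)$ if one of the following holds.*

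*(R1) For all small $\mu$, $E_\mu$ has exactly one root in $U\times\mathbb R^l$ and is injective near that root.*

*(R2) There is a closed ball $B\subset U\times\mathbb R^l$ with center $y^*$ on which $E_\mu$ is $C^1$ with nonsingular Jacobian for all small $\mu$. As $\mu\to0$, $E_\mu$ converges uniformly on $B$ to a map $E_0$ whose only root is $y^*$, and the roots of $E_\mu$ in $U\times\mathbb R^l$, if any, tend to $y^*$.*

Injectivity in (R1) holds if $E_\mu$ is $C^1$ with nonsingular Jacobian at the root. It also holds if $E_\mu$ is locally Lipschitz and all its Clarke generalized Jacobians there are nonsingular. Condition (R2) reflects the nonsingularity hypothesis in the local theory of smoothing Newton methods [17].

**Lemma 3.1** *If $E$ is regular at $(f,x)$, then $\deg(f,x)=\pm1$.*

**Proof.** Under (R1), this is the fact that a continuous injective map has local degree $\pm1$.

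Under (R2), choose $\varepsilon>0$ with $\|E_0\|\ge3\varepsilon$ on $\partial B$. Choose an open ball $B'\subset B$ around $y^*$ on which $\|E_0\|<\varepsilon$. For small $\mu$, the number $\deg(f,x)$ is the degree of $E_\mu$ on $B$ at the value $z:=E_\mu(y^*)$, and all preimages of $z$ in $B$ lie in $B'$.

The map $E_\mu$ is a proper local diffeomorphism from $\{y\in B:\|E_\mu(y)\|<2\varepsilon\}$ to the open ball of radius $2\varepsilon$. It is therefore a covering map, and it is injective on each component of its domain. Since $B'$ lies in one component, $y^*$ is the only preimage of $z$. □

The next theorem is the basis of our analysis. Applied to the difference of two counts, it says that one value per stratum determines a count.

**Theorem 3.1** *Let $d$ be a count. Suppose that each stratum $S$ contains a Morse point $x_S$ of some $f_S\in\mathcal P$ that is isolated in $\operatorname{crit}f_S$ and satisfies $d(f_S,x_S)=0$. Then $d(f,U)=0$ for all admissible $(f,U)$.*

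**Proof.** Let $X_k$ be the union of the strata of dimension at most $k$. It is closed in $W$ by (S1). We use two facts repeatedly.

- By (S2) and compactness, if $f'$ is close to $f$, every critical point of $f'$ in $\overline U\cap X_k$ is close to a critical point of $f$ in that set.
- By Sard's theorem, adding almost any linear function to $f$ makes all critical points Morse. The critical set is then countable.

We prove by downward induction on $k$ the statement

$$(\mathrm A_k)\qquad d(f,U)=0\quad\text{whenever}\quad U\cap X_k\cap\operatorname{crit}f=\emptyset .$$

Statement $(\mathrm A_n)$ follows from (I1), and $(\mathrm A_{-1})$ is the theorem. Assume $(\mathrm A_k)$ with $k\ge0$, and let $S$ be a stratum of dimension $k$. The set

$$\mathcal M:=\{(f,x)\in\mathcal P\times S:x\in\operatorname{crit}f\}$$

is a vector bundle over $S$, and $\dim\mathcal M=\dim\mathcal P$. Let $\mathcal M_j$ be its open subset where $x$ is Morse of type $j$.

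In each fiber, the Hessian of $f|_S$ at $x$ is a surjective linear function of $f$. The nonsingular quadratic forms with $j$ negative eigenvalues form a connected set. Thus $\mathcal M_j\to S$ is an open surjection with connected fibers, and $\mathcal M_j$ is connected.

*Step 1. The set $\mathcal Z$ of all $(f,x)\in\mathcal M$ with $\operatorname{crit}f$ uncountable has Hausdorff dimension at most $\dim\mathcal M-2$.*

Any function has countably many Morse points. Hence, if $(f,x)\in\mathcal Z$, some stratum $S'$ contains two distinct non-Morse critical points $x',x''\ne x$.

Polynomials of degree at most $8$ interpolate arbitrary derivatives up to order two at three distinct points. To see this, choose affine functions $\ell',\ell''$ that vanish at $x',x''$, respectively, but not at $x$. Multiply $(\ell'\ell'')^3$ by arbitrary quadratics, and treat the other two points in the same way.

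Consequently, in local coordinates on the strata, the gradients at the three points and the Hessians at $x',x''$ form a submersion in $(f,x,x',x'')$. Criticality of the three points imposes $k+2\dim S'$ conditions. The singular symmetric matrices are a finite union of manifolds of positive codimension, so the two singular Hessians impose at least two further conditions. The quadruples in question therefore lie in countably many manifolds of dimension at most $\dim\mathcal P-2$. Projecting to $(f,x)$ proves the claim.

*Step 2. The contribution of a Morse point depends only on its stratum and type.*

Let $\Omega_j$ be the set of all $(f,x)\in\mathcal M_j$ for which some admissible $(f,U)$ satisfies

$$U\cap X_k\cap\operatorname{crit}f=\{x\}.\tag{3.1}$$

Put $e(f,x):=d(f,U)$. If $U'$ also qualifies, then (I1) and $(\mathrm A_k)$ give

$$d(f,U)=d(f,U\cap U')+d(f,U\setminus\overline{U'})=d(f,U\cap U').$$

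By symmetry, $e$ is well defined. By (S1) and the implicit function theorem, the same $U$ serves for all nearby elements of $\mathcal M_j$. Hence $\Omega_j$ is open, and $e$ is locally constant by (I2).

If $\operatorname{crit}f$ is countable, all but countably many spheres around $x$ avoid it. Thus $\mathcal M_j\setminus\Omega_j\subset\mathcal Z$. A closed set of Hausdorff codimension at least two cannot disconnect a connected manifold. Therefore $\Omega_j$ is connected, and $e$ has a constant value $e_{S,j}$ on it.

Now let $(f,U)$ be admissible, and suppose that all critical points in $U\cap X_k$ are Morse points on strata of dimension $k$. They form a compact discrete set, say $x_1,\dots,x_r$, with strata $S_i$ and types $j_i$. We claim that

$$d(f,U)=\sum_{i=1}^r e_{S_i,j_i}.\tag{3.2}$$

A small linear perturbation changes neither side and makes $\operatorname{crit}f$ countable. Surround the points by small balls $U_i$ with disjoint closures in $U$, whose boundaries avoid $\operatorname{crit}f$. The set $U\setminus\bigcup_i\overline{U_i}$ contributes zero by $(\mathrm A_k)$, so (I1) gives (3.2).

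*Step 3. We have $e_{S,j}+e_{S,j+1}=0$ for $0\le j<k$.*

Consider the elements $(f,x)\in\mathcal M$ such that the Hessian of $f|_S$ has $j$ negative eigenvalues and a one-dimensional kernel, along which the third derivative is nonzero. They form a nonempty hypersurface in $\mathcal M$. By Step 1, one of them lies outside $\mathcal Z$. Its point $x$ is a fold, hence an isolated critical point of $f|_S$. We can therefore choose an admissible $(f,U)$ satisfying (3.1).

Let $\ell$ be a linear function that does not vanish on the kernel. By the normal form of a fold, $f+t\ell$ has no critical point in $U\cap X_k$ for small $t$ of one sign. For small $t$ of the other sign it has exactly two, which are Morse points on $S$ of types $j$ and $j+1$. Now (I2) and (3.2) prove the claim.

*Step 4. Conclusion.*

By hypothesis, $e_{S,j}=0$ for the type $j$ of $x_S$. By Step 3, the same holds for all $j$, and this applies to every stratum of dimension $k$.

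Suppose that $U\cap X_{k-1}\cap\operatorname{crit}f=\emptyset$. A small linear perturbation preserves this property and the value $d(f,U)$, and makes all critical points Morse. Then (3.2) gives $d(f,U)=0$. This proves $(\mathrm A_{k-1})$. □

## 4 The Solutions of a Reformulation

We first find all possible degrees near a point $\bar x\in X$ at which MPCC-LICQ holds. We use the notation of (2.1). Sums over $R$ or $R'$ range over allowed sets.

**Theorem 4.1** *Let $E$ be a reformulation, and let MPCC-LICQ hold at $\bar x$. There are integers $w(R)$ with the following properties.*

*(i) $\deg(f,x)=w(R)$ whenever $x\in S_R$ is a nondegenerate minimizer of $f\in\mathcal P$.*

*(ii) If $\bar x$ is a nondegenerate critical point of $f$ with sign pattern $N$, then*

$$\deg(f,\bar x)=(-1)^\tau D(N),\qquad D(N):=\sum_{R\subset N}(-1)^{|R|}w(R).\tag{4.1}$$

*(iii) If all $w(R)$ vanish, then $\deg(f,U)=0$ for all admissible $(f,U)$ with $\overline U\subset V$.*

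*Conversely, every family of integers $w(R)$ arises from a reformulation on $V$.*

**Proof.** Let $\Pi_R$ be the projection onto the cone $\{\xi:\xi_j\ge0\ (j\in R),\ \xi_j=0\ (j\in A\setminus R)\}$, and put $\tilde f:=f\circ\theta^{-1}$. Let $d_R(f,U)$ be the Brouwer degree on $\theta(U)$ of

$$\xi\mapsto\xi-\Pi_R\big(\xi-\nabla\tilde f(\xi)\big).\tag{4.2}$$

The roots of (4.2) correspond to the KKT points of $f$ on $\bigcup_{R'\subset R}S_{R'}$. These points are critical, so $d_R$ is a count on $V$.

Let $x\in S_{R'}$ be a nondegenerate critical point. It gives a root of (4.2) exactly when $R'\subset R$ and its multipliers $\lambda_j$, $j\in R\setminus R'$, are positive. Near such a root, the $j$-th component of (4.2) equals $\xi_j$ for $j\in A\setminus R'$, and equals $\partial_j\tilde f$ otherwise. Hence $d_R(f,x)=(-1)^\tau$ at a root, and $d_R(f,x)=0$ otherwise.

For each $R$, choose an objective with a nondegenerate minimizer in $S_R$, and let $w(R)$ be the degree of $E$ there. The triangular system

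$$w(R')=\sum_{R\supset R'}n_R\qquad(R'\text{ allowed})\tag{4.3}$$

has a solution in integers $n_R$. The count $\deg-\sum_Rn_Rd_R$ vanishes at the chosen minimizers. By Theorem 3.1,

$$\deg=\sum_R n_Rd_R\quad\text{on }V.$$

This proves (i) and (iii). For (ii), we obtain

$$(-1)^\tau\deg(f,\bar x)=\sum_{R\cap N=\emptyset}n_R=\sum_Rn_R\sum_{R'\subset R\cap N}(-1)^{|R'|}=\sum_{R'\subset N}(-1)^{|R'|}w(R').$$

For the converse, solve (4.3). List $|n_R|$ copies of each map (4.2), composed with $\theta$, as $E_1,\dots,E_r$. Let $\ell_i$ be the Lagrange interpolation polynomials for the nodes $1,\dots,r$, and consider the system

$$\Big(\sum_i\ell_i(u)E_i(f,x),\ \prod_i(u-i)\Big),\qquad u\in\mathbb R.$$

Its degree is a signed sum of the degrees of the $E_i$. Negating one component of $E_i$ where necessary makes this sum equal to $\sum_Rn_Rd_R$. □

We now state the main result.

**Theorem 4.2** *Let MPCC-LICQ hold on $X$, and let $E$ be a reformulation.*

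*(i) Suppose that each stratum contains a nondegenerate minimizer, of some objective, at which $E$ is regular. Then the degree at a nondegenerate critical point of any $f\in\mathcal P$ is odd if and only if the point is C-stationary. Thus every nondegenerate C-stationary point is a solution, and $E$ is regular at no other nondegenerate critical point. If $E$ does not depend on $\mu$, then every C-stationary point is a solution.*

*(ii) Suppose that $X$ is connected and that, for every objective, all solutions are C-stationary. Then there is one integer $w$ such that*

$$\deg(f,x)=(-1)^{\tau+|N|/2}\,w$$

*at all nondegenerate C-stationary points of all $f\in\mathcal P$. If $E$ is regular at one of these points, then all of them are solutions.*

*(iii) Suppose that $X$ is connected and contains a biactive point, and that, for every objective, all solutions are M-stationary. Then $\deg(f,U)=0$ for all admissible $(f,U)$. In particular, $E$ is regular nowhere.*

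*(iv) Suppose that $\bar x$ has $b$ pairs and that $\deg(f,U)\ne0$ for one admissible $(f,U)$ with $\overline U\subset V$. Then there are at least $2^b$ sign patterns $N$ such that $\bar x$ is a solution whenever it is a nondegenerate critical point with pattern $N$.*

Part (iv) should be compared with the number of patterns that each concept admits. C-stationarity admits exactly $2^b$, whereas M- and B-stationarity admit only $N=\emptyset$.

**Proof.** For $x\in X$, let $w(x)$ be the degree at $x$ for an objective that has a nondegenerate minimizer there. By Theorem 4.1(i), $w(x)$ is well defined and locally constant on each stratum. It is therefore constant on each stratum.

(i) By Lemma 3.1, all $w(x)$ are odd. By (4.1), the degree has the parity of the number of allowed subsets of $N$. If $N$ consists of $\alpha$ complete pairs and $\beta$ other indices, this number is $3^\alpha2^\beta$. It is odd exactly when $\beta=0$, which is C-stationarity.

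Any C-stationary point $x$ of $f$ is a nondegenerate C-stationary point of suitable objectives $f_k\to f$. They are obtained by perturbing first the multipliers and then the Hessian. If $E$ does not depend on $\mu$, it has roots $(x,u^k)$ for these objectives. Assumption 3.1 and continuity then give a root over $x$ for $f$.

(ii) Fix $\bar x\in X$. A nonempty allowed set $N$ is not a C-stationary pattern, so $D(N)=0$. Since $\sum_{R\subset N}(-1)^{|R|}=0$ for such a set, induction on $|N|$ gives $w(N)=w(\emptyset)$. Thus $w(x)$ is locally constant on $X$, and hence constant. For a C-stationary pattern, each of the $|N|/2$ pairs contributes the factor $1-1-1=-1$ to (4.1).

(iii) Part (ii) applies. At a biactive point, let $N$ consist of one pair. This pattern is C-stationary but not M-stationary, so $-w=D(N)=0$. Theorem 3.1 and Lemma 3.1 complete the proof.

(iv) By Theorem 4.1(iii), some $w(R)$ is nonzero. For a minimal such $R$, we have $D(R)\ne0$. No allowed set contains a pair $\{j,j'\}$. Hence, for every $N$ disjoint from that pair,

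$$D(N)-D(N\cup\{j\})-D(N\cup\{j'\})+D(N\cup\{j,j'\})=0.\tag{4.4}$$

We show by induction on $b$ that a nonzero function satisfying (4.4) for $b$ pairs has at least $2^b$ nonzero values. The case $b=0$ is clear. For $b\ge1$, fix the two signs of one pair in each of the four possible ways. This gives four functions that satisfy (4.4) for the other pairs. By (4.4) for the fixed pair, at least two of them are nonzero. □

For example, minimize $\sum_{i=1}^m[(a_i-1)^2+(b_i-1)^2]$ subject to $\min\{a,b\}=0$. Every reformulation as in part (i), with $W=\mathbb R^{2m}$, has $3^m$ solutions for this objective. They are given by $(a_i,b_i)\in\{(1,0),(0,1),(0,0)\}$. Only $2^m$ of them are B-stationary.

**Example 4.1** Part (ii) requires regularity only at one strictly complementary minimizer. We illustrate this with the system of [8], taking $p=0$ for brevity. With $\Phi_i:=G_i+H_i-\sqrt{G_i^2+H_i^2+4\mu^2}$ and $\gamma>0$, it is

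$$E=\big(\nabla f-\nabla_x\Phi\,\lambda+\nabla h\,\eta+\gamma\mu x,\ \ \Phi+\gamma\mu\lambda,\ \ -h+\gamma\mu\eta\big).$$

The last two blocks give Assumption 3.1. Let MPCC-LICQ hold at $\bar x$, and take $W=V$ small. As $(\mu,x)\to(0,\bar x)$, every limit of $\nabla_x\Phi_i$ is a nonzero, nonnegative combination of the active gradients among $\nabla G_i(\bar x)$ and $\nabla H_i(\bar x)$. The columns of $[\nabla_x\Phi,\nabla h]$ are therefore uniformly independent for $x\in V$ and small $\mu$. Thus the multipliers in Assumption 3.2 are bounded, and all limits in $V$ are feasible and C-stationary.

At a nondegenerate minimizer with no pair, $E$ extends smoothly to $\mu=0$, and its Jacobian is a nonsingular KKT matrix. So (R1) holds there. By Theorem 4.2(ii), every nondegenerate C-stationary point in $V$ is a solution. The B-stationarity asserted in [8] must therefore come from the additional assumptions on the iterates.

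We now drop the constraint qualification. Section 3 used only that $\mathcal F$ is closed and stratified. Let $\mathcal F$ be any closed semialgebraic set, with a semialgebraic Whitney stratification into connected strata. This covers (1.1) with polynomial data, as well as second-order cone and semidefinite complementarity constraints with polynomial data. Let $W\supset\mathcal F$, and let $\mathcal P$ consist of polynomials. Denote by $\chi^-(f,x)$ the Euler characteristic, in singular homology, of the local descent set

$$\{x'\in\mathcal F:\|x'-x\|<\varepsilon,\ f(x')<f(x)\},\qquad\varepsilon>0\text{ small}.$$

**Proposition 4.1** (Kashiwara's index theorem [10]; see [11, Section 9.5] and [21, Chapter 5]) *There is an integer-valued count $\iota$ such that $\iota(f,x)=1-\chi^-(f,x)$ at every isolated critical point. It is the intersection number, over $U$, of the graph of $\nabla f$ with the characteristic cycle of $\mathcal F$, a cycle supported in $\Lambda$.*

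**Theorem 4.3** *In this setting, let $E$ be a reformulation. Suppose that each stratum $S$ contains a point $x_S$ that is a Morse point and a strict local minimizer on $\mathcal F$ of some $f_S\in\mathcal P$, for example $f_S=\|\cdot-x_S\|^2$. Suppose that $E$ is regular at each $(f_S,x_S)$. Then*

$$\deg(f,x)\equiv1-\chi^-(f,x)\pmod 2$$

*at every isolated critical point of every $f\in\mathcal P$. In particular, such a point is a solution whenever $\chi^-(f,x)$ is even.*

**Proof.** A polynomial has finitely many critical values on the strata. Hence the strict local minimizer $x_S$ is an isolated critical point. Its descent set is empty, so $\iota(f_S,x_S)=1$. By Lemma 3.1, Theorem 3.1 applies to $\deg-\iota$ modulo $2$. □

The hypotheses can be met for every such set. Let $\rho\ge0$ be a $C^2$ semialgebraic function with zero set $\mathcal F$. Choose a Whitney stratification satisfying Thom's condition for $\rho$, so that all limits of $\nabla\rho/\|\nabla\rho\|$ are normal to the strata [15]. Then $\nabla f+\nabla\rho/\mu$ is a reformulation on $W=\{\rho<\varepsilon\}$ for small $\varepsilon$.

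For $f=\|\cdot-x\|^2$ with $x\in\mathcal F$, the Jacobian at the root $x$ is positive definite. At any other root $x'$, $\nabla\rho(x')$ is a negative multiple of $x'-x$. Such points cannot accumulate at $x$, since the curve selection lemma would give a curve along which $\rho$ decreases from $0$. Thus (R1) holds.

## 5 Algorithm Description and Convergence Analysis

We return to (1.1) and show that Theorem 4.2 is sharp. The construction is modeled on Kojima's equations for KKT systems [12].

The six rays in the first row of the following table divide $\mathbb R^2$ into six closed sectors. Let $(s,t)\mapsto(a,b,\lambda,\nu)$ be the map that is linear on each sector and takes the values shown.

| $(s,t)$ | $(1,0)$ | $(1,1)$ | $(-1,1)$ | $(-1,0)$ | $(-1,-1)$ | $(1,-1)$ |
|---|---|---|---|---|---|---|
| $(a,b,\lambda,\nu)$ | $(1,0,0,0)$ | $(0,0,0,1)$ | $(0,0,1,0)$ | $(0,1,0,0)$ | $(0,0,-1,0)$ | $(0,0,0,-1)$ |

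It is a homeomorphism onto the set

$$\{a,b\ge0,\ \ ab=a\lambda=b\nu=0,\ \ \lambda\nu\ge0\},\tag{5.1}$$

with inverse $s=a-b+|\nu|-|\lambda|$, $t=\lambda+\nu$.

Let $u=(r,\eta,s,t)\in\mathbb R^{p+q+2m}$, and let $(a_i,b_i,\lambda_i,\nu_i)$ be the image of $(s_i,t_i)$. Define

$$E^C:=\begin{bmatrix}\nabla f+\nabla g\,\max\{r,0\}+\nabla h\,\eta-\nabla G\,\lambda-\nabla H\,\nu\\ g-\min\{r,0\}\\ h\\ G-a\\ H-b\end{bmatrix}.$$

Let $E^M$ be obtained by replacing the first scalar component $E^C_1$ with

$$|E^C_1|+\sum_{i=1}^m\big(\min\{\lambda_i,0\}\min\{\nu_i,0\}\big)^2.\tag{5.2}$$

Both systems are square and locally Lipschitz.

A *piece at $y$* is specified by a sector containing each $(s_i,t_i)$ and a closed half-line containing each $r_i$. For $E^M$, one also chooses a sign $\sigma$ with $\sigma E^C_1(y)\ge0$. The piece is the smooth map given by the formulas valid for these choices.

**Algorithm 5.1** *(A Piecewise Newton Algorithm)*

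**Step 0** Let $E$ be $E^C$ or $E^M$. Choose $y^0$ and set $k:=0$.

**Step 1** If $E(y^k)=0$, stop. Otherwise choose a piece $\widehat E$ at $y^k$.

**Step 2** Solve $\widehat E'(y^k)\Delta y^k=-E(y^k)$.

**Step 3** Set $y^{k+1}:=y^k+\Delta y^k$ and $k:=k+1$, and return to Step 1.

We use the strong second-order condition of [7], written in the notation of Section 2 at a point $x^*$.

**Assumption 5.1** *We have $d^T\nabla^2L(x^*)d>0$ for every $d\ne0$ such that $\nabla c_j(x^*)^Td=0$ for all $j\in A\setminus J$, for all $j\in J$ with a nonzero multiplier, and for at least one index $j$ of each pair.*

**Theorem 5.1** *Let MPCC-LICQ hold on $\mathcal F$, and let $W=\mathbb R^n$.*

*(i) $E^C$ and $E^M$ are reformulations. Their solutions are exactly the C-stationary and the M-stationary points, respectively.*

*(ii) $E^C$ is regular at every nondegenerate C-stationary point.*

*(iii) If $y^*=(x^*,u^*)$ is a root of either system and Assumption 5.1 holds, then Algorithm 5.1 is well defined near $y^*$ and converges locally Q-quadratically to $y^*$. No strict complementarity is required.*

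**Proof.** (i) By (5.1), the roots of $E^C$ correspond bijectively to the C-stationary points with their multipliers. The sum in (5.2) excludes exactly those roots at which some pair has two negative multipliers. MPCC-LICQ bounds the multipliers for $(f,x)$ in compact sets, which gives Assumption 3.1. Assumption 3.2 follows from (S2).

(ii) The point is an isolated critical point with unique multipliers, so the root over a small ball is unique. Near that root, the multipliers of the active constraints and the slacks of the inactive ones are homeomorphic coordinates for $u$. In these coordinates the system is smooth. After eliminating the slacks, its Jacobian is a KKT matrix, which is nonsingular by MPCC-LICQ and nondegeneracy. Hence (R1) holds.

(iii) For $y$ near $y^*$, every piece at $y$ is also a piece at $y^*$, and so vanishes at $y^*$. We show that its Jacobian there is nonsingular.

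Consider a piece of $E^C$. For each constraint, exactly one of its multiplier and its slack is identically zero on the piece. The remaining quantities are linear coordinates for $u$. Let $T$ be the set of constraints whose slack is identically zero. Then $T\subset A$. Moreover, $T$ contains $A\setminus J$, every index with a nonzero multiplier, and at least one index of each pair.

A vector in the kernel of the Jacobian has an $x$-part $d$ and multiplier increments $\delta_j$ that satisfy

$$\nabla^2L(x^*)d=\sum_{j\in T}\delta_j\nabla c_j(x^*),\qquad\nabla c_j(x^*)^Td=0\quad(j\in T).$$

Thus $d^T\nabla^2L(x^*)d=0$, and Assumption 5.1 gives $d=0$. MPCC-LICQ then gives $\delta_j=0$, and the slack increments vanish too.

For $E^M$, each summand in (5.2) is, on a given piece, either zero or $(\lambda_i\nu_i)^2$. In the second case $\lambda_i\nu_i=0$ at the root, so the gradient of the summand vanishes there. The Jacobian is therefore that of a piece of $E^C$, up to the sign of one row.

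Each iteration is thus a Newton step for one of finitely many smooth maps with the common nonsingular root $y^*$. As in [13], this gives $\|y^{k+1}-y^*\|=O(\|y^k-y^*\|^2)$. □

The system $E^M$ achieves the local convergence result of [7] without discontinuous equations. However, it has degree zero everywhere, because its first component is nonnegative. Theorem 4.2(iii) shows that, on a connected feasible set with a biactive point, every reformulation of M-stationarity has degree zero everywhere. Piecewise Newton methods tolerate this, but condition (R2) for smoothing Newton methods does not.

## 6 Remarks on the Scope of the Results

Let MPCC-LICQ hold on $\mathcal F$, and put $\delta:=\min_i(t_i+|s_i|)$.

1. *Uniqueness of the root is needed in Definition 3.1.* Append a variable $v$ and the equation $v^2=\delta$ to $E^C$. The solutions are the M-stationary points. Each nondegenerate minimizer has two roots, and the system is injective near each. Their degrees cancel.

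2. *Assumption 3.1 is needed.* Append instead the equation $v\max\{\delta,0\}=1$. All roots then lie over B-stationary points, and (R1) holds at every nondegenerate minimizer. The variable $v$ is unbounded.

3. *Singular Jacobians cannot be avoided.* In the setting of Theorem 4.2(iii), let $(f,U)$ be admissible with $U$ a ball, and let $\mu$ be small. If $E_\mu$ is $C^1$ and has a root in $U\times\mathbb R^l$, then its Jacobian is singular somewhere in that set. Otherwise all roots would have local degrees of the same sign.

4. *The results concern the equations.* An algorithm may still steer away from unwanted roots by using objective values, curvature or active-set information. Theorem 4.2 shows that, for a regular reformulation, a small residual does not distinguish a B-stationary point from a C-stationary point with descent directions.
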